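# Ellipsoidal Rounding with Unequal Factors and the Symmetry of a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rounding places a convex body $S\subset\mathbb R^n$ between two concentric ellipsoids. For homothetic ellipsoids the best general guarantee is the factor $\sqrt{ns}$, where $s=1/\mathbf{sym}(S)$. This bound was conjectured by Belloni and Freund and proved by Xiong and Freund. We show that a separate factor $1/y_i$ can be prescribed on each axis, provided that $\sum_i t_iy_i\le 1$ for all $t\in[0,1]^n$ with $\sum_i t_i^2\le s$. The axes can be adapted to any given chain of subspaces, and equal factors give $\sqrt{ns}$.

We deduce that a list of factors is available for every convex body if and only if their reciprocals sum to at most one. For adapted axes, integer $s$ and nondecreasing factors, our condition is best possible up to the constant $2/\sqrt3$. For unrestricted axes, we determine the factors available for all bodies of symmetry at least $1/s$ to within $O(\sqrt{1+\ln s})$.

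## 1. Introduction

We study how the symmetry of a convex body governs its approximation by ellipsoids when the accuracy may vary from axis to axis. For a convex body $S\subset\mathbb R^n$ and $x\in S$, let
$$\mathbf{sym}(x,S):=\max\{\alpha\ge0:\alpha(x-S)\subset S-x\},\qquad \mathbf{sym}(S):=\max_{x\in S}\mathbf{sym}(x,S).$$
The number $s=1/\mathbf{sym}(S)$ lies in $[1,n]$.

A $\rho$-rounding of $S$ is a pair of inclusions $E\subset S-c\subset\rho E$, where $E$ is an ellipsoid centered at the origin. John [10] obtained $\rho=n$ in general and $\rho=\sqrt n$ for symmetric bodies. Belloni and Freund [2, Theorem 9] refined this to $\sqrt{n/\mathbf{sym}(x^L,S)}$, where $x^L$ is the center of the minimum-volume covering ellipsoid; see [5] for the inscribed ellipsoid. They conjectured that $\sqrt{ns}$ is attainable. Brandenberg, González Merino and Grundbacher [4] proved this for ellipsoids with possibly different centers, and Xiong and Freund [16] proved it with a common center. The latter also showed that $\sqrt{ns}$ is tight when $(n+1)/(1+\mathbf{sym}(S))$ is an integer, and is always tight up to the constant $\sqrt{2/3}$.

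There is thus little room to lower a common factor, and we do not lower it. We show instead that it is one member of an $n$-parameter family of guarantees. Let $B$ be the Euclidean unit ball. For a positive vector $y$ with $Y=\mathrm{Diag}(y)$, a *rounding of $S$ with profile $y$* consists of a point $c$ and an invertible matrix $L$ such that
$$c+LYB\subset S\subset c+LB.\tag{1}$$
The columns of $L$ are its axes, and $1/y_i$ is the factor on the $i$th axis. The rounding is *triangular* if $L$ is lower triangular with positive diagonal. Since the coordinates are at our disposal, this amounts to adapting the axes to a prescribed chain of subspaces. For $y\ge0$ and $s\ge1$ define
$$\|y\|_{[s]}:=\max\Big\{\sum_i t_iy_i:\ t\in[0,1]^n,\ \sum_i t_i^2\le s\Big\}.\tag{2}$$
This is a standard norm interpolating between $\ell_2$ and $\ell_1$, see [13].

In Section 2 we prove that $S$ has a triangular rounding with profile $y$ whenever $\|y\|_{[s]}\le1$ (Theorem 1). The constant profile gives the theorem of [16], which by itself yields only the profiles with $\max_i y_i\le1/\sqrt{ns}$. As an application, a single ellipsoid rounds the projections of $S$ onto the first $k$ coordinates for all $k$ at once, with factors that do not involve $n$ (Corollary 1).

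Section 3 concerns tightness for triangular roundings. For integer $s$ and nonincreasing $y$, the bound $1$ on $\|y\|_{[s]}$ cannot be raised beyond $2/\sqrt3$, and for an explicit family of profiles it cannot be raised at all (Theorem 2).

In Section 4 the axes are unrestricted. Every convex body has a rounding with profile $y$ if and only if $\|y\|_1\le1$ (Corollary 2). For the class of bodies of symmetry at least $1/s$, the governing quantity is $\max\{\|y\|_2,\sqrt{s/n}\,\|y\|_1\}$, up to a factor $O(\sqrt{1+\ln s})$ (Theorem 3).

The two extreme norms have appeared in related questions. Gibson, Saldanha and Tomei [8] found the conditions $\|y\|_1=1$ and $\|y\|_2=1$ for *some* simplex, respectively parallelotope, to fit tightly between two concentric ellipsoids. The case $s=1$ of Theorem 1 is a finite-dimensional counterpart of the fact that Hilbert–Schmidt operators factor through every infinite-dimensional Banach space [7, Chapter 19].

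**Notation.** We write $|\cdot|$ or $\|\cdot\|_2$ for the Euclidean norm, $B^k$ for the unit ball of $\mathbb R^k$, and $u_+=\max\{u,0\}$. The group of lower triangular matrices with positive diagonal is $\mathcal L$. The singular values of a matrix $A$, padded with zeros, are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The symbols $\kappa,\kappa_1,\kappa_2,\kappa_3$ denote positive absolute constants.

## 2. Rounding Profiles and Symmetry

Our standing hypothesis is the following.

**Assumption A:** $S\subset\mathbb R^n$ is a convex body, $1\le s\le n$, and $x^*\in S$ satisfies $\mathbf{sym}(x^*,S)\ge1/s$.

In particular $x^*$ is an interior point. Let $\mathcal F$ be the set of affine functions that are nonnegative on $S$. Evaluating $f\in\mathcal F$ at $x^*+(x^*-x)/s\in S$ gives
$$0\le f(x)\le(s+1)f(x^*)\qquad\text{for all }x\in S.\tag{3}$$

**Theorem 1.** *Under Assumption A, let $y>0$ satisfy $\|y\|_{[s]}\le1$. Then $S$ has a triangular rounding with profile $y$.*

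*Remark 1.* Since $\|y\|_{[s]}\le\min\{\|y\|_1,\sqrt s\,\|y\|_2\}$, factors $\rho_1,\dots,\rho_n$ are available whenever
$$\sum_i\frac1{\rho_i}\le1\qquad\text{or}\qquad\sum_i\frac1{\rho_i^2}\le\mathbf{sym}(S).$$
With equal factors, the first condition is John's bound and the second is that of [16].

**Corollary 1.** *Under Assumption A, let $\Pi_k$ be the projection onto the first $k$ coordinates. There are a point $c$ and an origin-centered ellipsoid $E$ such that*
$$\Pi_kE\subset\Pi_k(S-c)\subset\sqrt{2sk}\,(1+\ln k)\,\Pi_kE\qquad\text{for all }k=1,\dots,n.$$

*Proof.* Take $1/y_i=\sqrt{2si}\,(1+\ln i)$. Comparison with an integral gives $s\|y\|_2^2\le1$, so Theorem 1 applies. Put $E=LYB$, and let $L_k,Y_k$ be the leading $k\times k$ blocks of $L,Y$. By triangularity, $\Pi_kE=L_kY_kB^k$ and $\Pi_kLB=L_kB^k\subset y_k^{-1}\Pi_kE$. □

The proof of Theorem 1 uses a covering ellipsoid with one weight for each axis. A fixed point argument chooses the center and the weights so as to balance its contact points against those of the inner ellipsoid. Balancing inner and outer contacts is an idea of Ader [1], developed for homothetic ellipsoids in [9].

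We need two propositions. The first is a weighted form of John's optimality conditions. Weighted logarithms of Cholesky pivots were used for semidefinite programming in [6], and a different weighted version of John's ellipsoid appears in [12].

**Proposition 1.** *Let $S=\mathbf{conv}\{x^1,\dots,x^p\}$ be a convex body and let $c\in S$. Let $w>0$ satisfy $\sum_iw_i=1$, and put $W=\mathrm{Diag}(w)$. There is a unique $T\in\mathcal L$ such that the vectors $v^k=T(x^k-c)$ satisfy*
$$|v^k|\le1\ \text{ for all }k,\qquad\sum_k\mu_kv^k(v^k)^T=W\tag{4}$$
*for some probability vector $\mu$. The matrix $T$ is continuous in $(c,w)$. The set $\mathcal M(c,w)$ of such $\mu$ is convex, and $\mathcal M$ has a closed graph.*

*Proof.* Maximize $\sum_iw_i\ln T_{ii}$ over $T\in\mathcal L$ subject to $\frac12|T(x^k-c)|^2\le\frac12$ for all $k$. Feasibility implies $T(S-S)\subset2B$, so the feasible matrices are bounded independently of $(c,w)$. The objective tends to $-\infty$ when a diagonal entry tends to zero, so a maximizer exists.

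The problem is convex and strictly feasible. Hence there are multipliers $\mu_k\ge0$, vanishing unless $|v^k|=1$, for which stationarity in the direction $HT$ reads
$$\sum_iw_iH_{ii}=\sum_k\mu_k(v^k)^THv^k\qquad\text{for all lower triangular }H.$$
The two symmetric matrices in (4) therefore agree on and below the diagonal, and so are equal. Taking traces gives $\sum_k\mu_k=1$.

Suppose that $T'$ also satisfies (4), with its own probability vector, and put $M=T'T^{-1}\in\mathcal L$. Then
$$1\ge\sum_k\mu_k|Mv^k|^2=\sum_{i,j}w_jM_{ij}^2.$$
Exchanging $T$ and $T'$ gives $1\ge\sum_iw_iM_{ii}^{-2}$. Adding these inequalities and using $M_{ii}^2+M_{ii}^{-2}\ge2$ forces $M=I$.

Finally, (4) is linear in $\mu$ and is preserved under limits, and a limiting $T$ is invertible when the limiting $w$ is positive. With boundedness and uniqueness, this proves the remaining assertions. □

The second proposition explains why the norm (2) appears. Its variance estimate is the one used in [2, Proposition 4], applied here to several functions at once.

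**Proposition 2.** *Under Assumption A, let $X$ be a random point of $S$ with mean $\bar x$, and let $c\in S$. Let $\phi:\mathbb R^n\to\mathbb R^n$ be affine, with $\phi(c)=0$ and $\mathbb E[\phi(X)\phi(X)^T]=I$. Suppose that the functions*
$$f_j=f_j(c)+\langle a^j,\phi\rangle,\qquad j=1,\dots,q,$$
*belong to $\mathcal F$ and satisfy $\sum_jf_j\equiv1$. Given positive numbers $\pi_j\ge f_j(\bar x)$, define*
$$\omega:=\sum_j\frac{(f_j(\bar x)-f_j(c))^2}{\pi_j},\qquad\hat t_i:=\Big(\frac1{1+\omega}\sum_j\frac{(a^j_i)^2}{\pi_j}\Big)^{1/2}.\tag{5}$$
*Then $\hat t\in[0,1]^n$ and $\sum_i\hat t_i^{\,2}\le s$.*

*Proof.* We regard $f_j$ and $\phi_i$ as random variables by evaluating them at $X$, and write $\bar f_j=f_j(\bar x)$ and $\bar\phi_i$ for their means. Orthonormality gives
$$a^j_i=\mathbb E[(f_j-f_j(c))\phi_i]=\mathbb E[f_j(\phi_i-\bar\phi_i)]+(\bar f_j-f_j(c))\bar\phi_i.$$
Since $f_j\ge0$ and $\sum_jf_j=1$, the Cauchy–Schwarz inequality yields
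$$\sum_j\frac{(\mathbb E[f_j(\phi_i-\bar\phi_i)])^2}{\pi_j}\le\sum_j\frac{\bar f_j}{\pi_j}\,\mathbb E[f_j(\phi_i-\bar\phi_i)^2]\le1-\bar\phi_i^2.$$
By the triangle inequality,
$$\Big(\sum_j\frac{(a^j_i)^2}{\pi_j}\Big)^{1/2}\le\sqrt{1-\bar\phi_i^2}+\sqrt\omega\,|\bar\phi_i|\le\sqrt{1+\omega},$$
so $\hat t_i\le1$.

Next, $|a^j|^2=\mathrm{Var}(f_j)+(\bar f_j-f_j(c))^2$, and (3) gives
$$\mathrm{Var}(f_j)\le\bar f_j\big((s+1)f_j(x^*)-\bar f_j\big),$$
where both factors are nonnegative. Dividing by $\pi_j$ and summing,
$$\sum_j\frac{|a^j|^2}{\pi_j}\le(s+1)-1+\omega\le s(1+\omega).\qquad□$$

**Proof of Theorem 1.** We begin with a polytope
$$S=\mathbf{conv}\{x^1,\dots,x^p\}=\{x:\ell_j(x)\ge0,\ j=1,\dots,q\},$$
where the $\ell_j$ are nonconstant affine functions. Let $\Delta$ be the set of probability vectors in $\mathbb R^p$, and let
$$\Lambda:=\Big\{\lambda\in\mathbb R^q:\lambda\ge0,\ \sum_j\lambda_j\ell_j\equiv1\Big\}.$$
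This set is convex, and it is compact because every $\ell_j(x^*)$ is positive. Fix $\varepsilon>0$. We define a correspondence from $S\times[0,1]^n\times\Delta\times\Lambda$ to itself.

Given $(c,t,\mu,\lambda)$, put
$$Z=\sum_iy_i(t_i+\varepsilon),\qquad w_i=\frac{y_i(t_i+\varepsilon)}Z.$$
Let $T$ be the matrix that Proposition 1 assigns to $(c,w)$, and put $b^j=T^{-T}\nabla\ell_j$. The largest ellipsoids of the form $z+rT^{-1}YB$ in $S$ are found from the linear program
$$\max_{z,r}\ \{r:\ r|Yb^j|\le\ell_j(z),\ j=1,\dots,q\}.\tag{6}$$
Its value $r$ is positive and finite. By linear programming duality, $\Lambda$ is nonempty and
$$\frac1r=\max_{\lambda'\in\Lambda}\sum_j\lambda'_j|Yb^j|.\tag{7}$$
In particular $r$ is continuous in $(c,t)$. Now set
$$\bar x=\sum_k\mu_kx^k,\qquad f_j=\lambda_j\ell_j,\qquad a^j=\lambda_jW^{1/2}b^j,\qquad\pi_j=f_j(\bar x)+\varepsilon,$$
and define $\omega$ and $\hat t$ by (5). These depend continuously on $(c,t,\mu,\lambda)$. The correspondence assigns to this point all $(c',t',\mu',\lambda')$ such that

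- $(c',r)$ is optimal in (6);
- $t'_i=\min\{1,\hat t_i\}$ for all $i$;
- $\mu'\in\mathcal M(c,w)$;
- $\lambda'$ is optimal in (7).

Its domain is compact and convex, its values are nonempty and convex, and its graph is closed. By Kakutani's theorem [11] it has a fixed point $(c,t,\mu,\lambda)$. At that point
$$c+rT^{-1}YB\subset S\subset c+T^{-1}B,\tag{8}$$
and it remains to bound $r$ from below.

By (4), Proposition 2 applies with $\phi(x)=W^{-1/2}T(x-c)$ and with $X$ distributed according to $\mu$. Thus $t=\hat t$, the vector $t$ is feasible in (2), and
$$Z\le\|y\|_{[s]}+\varepsilon\|y\|_1\le1+\varepsilon\|y\|_1.$$
Complementary slackness gives $f_j(c)=r\lambda_j|Yb^j|$ for every $j$. Hence
$$D:=\sum_j\frac{f_j(c)^2}{\pi_j}=r^2(1+\omega)\sum_i\frac{y_i^2t_i^2}{w_i}\le r^2(1+\omega)Z^2.\tag{9}$$
On the other hand, expand the square in $\omega$, using $f_j(\bar x)/\pi_j=1-\varepsilon/\pi_j$ and $\sum_jf_j\equiv1$. This gives
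$$\omega\le D-2+2\varepsilon\sum_j\frac{f_j(c)}{\pi_j}+1\le D-1+2\sqrt{q\varepsilon D},$$
where the last step uses Cauchy–Schwarz and $\pi_j\ge\varepsilon$. Therefore $\sqrt{1+\omega}\le\sqrt D+\sqrt{q\varepsilon}$. With (9) we obtain $1\le rZ+\sqrt{q\varepsilon}$, and so, for small $\varepsilon$,
$$r\ge\frac{1-\sqrt{q\varepsilon}}{1+\varepsilon\|y\|_1}.$$
By (8), $S$ has triangular roundings whose profiles tend to $y$.

We finish by compactness. Suppose that $S_m\to S$ in the Hausdorff metric, that $y^m\to y$, and that $(c_m,L_m)$ is a triangular rounding of $S_m$ with profile $y^m$. The inner inclusions keep $(c_m,L_m)$ bounded. Both inclusions pass to a subsequential limit, and the outer one forces the limiting matrix to be invertible. So $S$ has a triangular rounding with profile $y$. Taking $S_m=S$ settles the case of polytopes.

For a general body, translate so that $x^*=0$, and take polytopes $P_m\subset S$ with $0\in\mathbf{int}P_m$ and $P_m\to S$. The polytopes $S_m=\mathbf{conv}(P_m\cup(-P_m/s))$ lie between $P_m$ and $S$ and satisfy $-S_m/s\subset S_m$. They obey Assumption A with the same $s$, so the compactness argument applies again. □

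## 3. Tightness for Triangular Roundings

In this section $s\in\{1,\dots,n\}$ and $y_1\ge\dots\ge y_n>0$. Let $k$ be the smallest integer in $\{0,\dots,s-1\}$ with $(s-k)y_{k+1}^2\le\sum_{i>k}y_i^2$; note that $k=s-1$ qualifies. Put $r=s-k$. Split $\{k+1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_J$ of size $r$, the last of which may be shorter.

**Theorem 2.** *With $s$ and $y$ as above, suppose that every convex body $S\subset\mathbb R^n$ with $\mathbf{sym}(S)\ge1/s$ has a triangular rounding with profile $y$. Then*

*(i) $\|y\|_{[s]}\le2/\sqrt3$;*

*(ii) $\|y\|_{[s]}\le1$ if $r$ divides $n-k$ and $y$ is constant on each block.*

*Remark 2.* The hypothesis of (ii) always holds when $s=1$, since the blocks are singletons. It also always holds when $s=n$, since the choice of $k$ then gives $y_{k+1}=\dots=y_n$.

The examples are built from products and pyramids. Call a positive, positively homogeneous function $N$ an *obstruction* for $S$ if
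$$N(M_{11}/L_{11},\dots,M_{nn}/L_{nn})\le1$$
whenever $M,L\in\mathcal L$ and $a+MB\subset S\subset b+LB$ for some points $a,b$. For instance, $N(u)=u$ is an obstruction for a segment.

**Lemma 1.** *Let $N_j$ be an obstruction for the convex body $S_j$, $j=0,1,2$.*

*(i) $\big(N_1(u')^2+N_2(u'')^2\big)^{1/2}$ is an obstruction for $S_1\times S_2$.*

*(ii) $u_1+N_0(u_2,\dots,u_n)$ is an obstruction for the pyramid*
$$S=\{(\zeta,(1-\zeta)x):0\le\zeta\le1,\ x\in S_0\}.$$
*Moreover, $\mathbf{sym}(S_0)\ge1/s_0$ implies $\mathbf{sym}(S)\ge1/(s_0+1)$.*

*Proof.* In each part, take $a,b,M,L$ as in the definition, and put $u_i=M_{ii}/L_{ii}$.

(i) Let $M_1,M_2$ and $L_1,L_2$ be the diagonal blocks, and write $b=(b',b'')$. Projecting the inner ellipsoid shows that $S_1$ contains a translate of $M_1B$. Slicing it through its center shows that $S_2$ contains a translate of $M_2B$.

Let $\tau$ be the maximum of $|L_1^{-1}(x-b')|$ over $S_1$, attained at $x'$. Then $S_1\subset b'+\tau L_1B$. Slicing the outer ellipsoid over $x'$ shows that $S_2$ lies in a translate of $\sqrt{1-\tau^2}\,L_2B$. Hence $N_1(u')\le\tau$ and $N_2(u'')\le\sqrt{1-\tau^2}$.

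(ii) Put $m=M_{11}$ and $l=L_{11}$, and let $M_0,L_0$ be the remaining diagonal blocks. Comparing first coordinates gives $m\le a_1$, $m\le\frac12\le l$ and $b_1\ge1-l$.

For $|\xi|<1$, slice the inner ellipsoid at height $a_1+m\xi\ge m(1+\xi)$. This shows that $S_0$ contains a translate of
$$\frac{\sqrt{1-\xi^2}}{1-m(1+\xi)}\,M_0B.$$
Since $S_0$ is bounded, $m<\frac12$. The choice $\xi=m/(1-m)$ makes the coefficient $(1-2m)^{-1/2}$. Slicing the outer ellipsoid at height zero shows that $S_0$ lies in a translate of $(1-b_1^2/l^2)^{1/2}L_0B$. Therefore
$$N_0(u_2,\dots,u_n)^2\le(1-2m)(1-b_1^2/l^2).$$
If $l\ge1$, the right side is at most $(1-m)^2\le(1-m/l)^2$. If $l<1$, it is at most $(1-2m)(2l-1)/l^2\le(l-m)^2/l^2$. In both cases $N_0(u_2,\dots,u_n)\le1-u_1$.

Finally, let $\mathbf{sym}(x^0,S_0)\ge1/s_0$. Reflect through the point $(1,(s_0+1)x^0)/(s_0+2)$ with ratio $1/(s_0+1)$. The apex goes to $(0,x^0)\in S$, and a base point $(0,x)$ goes to
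$$\Big(\frac1{s_0+1},\ \frac{s_0}{s_0+1}\Big(x^0+\frac{x^0-x}{s_0}\Big)\Big)\in S.\qquad□$$

**Proof of Theorem 2.** Put $\nu=(\sum_{i>k}y_i^2/r)^{1/2}$. The choice of $k$ gives $y_{k+1}\le\nu$, and its minimality gives $y_k>\nu$ if $k\ge1$. For $t_i\in[0,1]$ we then have
$$t_iy_i\le y_i-\frac\nu2+\frac\nu2t_i^2\quad(i\le k),\qquad t_iy_i\le\frac{y_i^2}{2\nu}+\frac\nu2t_i^2\quad(i>k).$$
Summation yields
$$\|y\|_{[s]}\le\sum_{i\le k}y_i+r\nu.\tag{10}$$

By Lemma 1(ii), iterated pyramids over a segment give a simplex of each dimension $d$, with obstruction $\|\cdot\|_1$ and symmetry at least $1/d$. Take the product of such simplices of dimensions $|I_1|,\dots,|I_J|$. Its symmetry is at least $1/r$, because the symmetry of a product is the least symmetry of a factor [2, Proposition 3]. Form a pyramid over it $k$ times. The resulting body has symmetry at least $1/s$, so Lemma 1 gives
$$\sum_{i\le k}y_i+\Big(\sum_j\Big(\sum_{i\in I_j}y_i\Big)^2\Big)^{1/2}\le1.\tag{11}$$

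Pad the last block with zeros to length $r$, and let $\delta_j$ be the difference between the largest and smallest entries of block $j$. Monotonicity gives $\sum_j\delta_j\le y_{k+1}\le\nu$. The variance of the entries of block $j$ is at most $\delta_j^2/4$, so
$$\sum_j\Big(\sum_{i\in I_j}y_i\Big)^2\ge r\sum_{i>k}y_i^2-\frac{r^2}4\sum_j\delta_j^2\ge\frac34r^2\nu^2.$$
With (10) and (11) this proves (i). In case (ii) every $\delta_j$ is zero, and $\frac34$ can be replaced by $1$. □

## 4. Roundings with Unrestricted Axes

When the axes may be chosen freely, the dependence on symmetry becomes much milder.

**Theorem 3.** *Let $1\le s\le n$ and $y>0$.*

*(i) There is an absolute constant $\kappa>0$ such that, under Assumption A, $S$ has a rounding with profile $y$ whenever*
$$\max\Big\{\|y\|_{[1+\ln s]},\ \sqrt{s/n}\,\|y\|_1\Big\}\le\kappa.\tag{12}$$

*(ii) If every convex body in $\mathbb R^n$ with symmetry at least $1/s$ has a rounding with profile $y$, then*
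$$\|y\|_2\le\sqrt{\pi/2}\qquad\text{and}\qquad\|y\|_1\le\sqrt{\lceil n/\lfloor s\rfloor\rceil}\le2\sqrt{n/s}.$$

Since $\|y\|_2\le\|y\|_{[1+\ln s]}\le\sqrt{1+\ln s}\,\|y\|_2$, the two parts differ by a factor $O(\sqrt{1+\ln s})$. They agree up to a constant whenever the second term in (12) is the larger.

**Corollary 2.** *(i) Every convex body in $\mathbb R^n$ has a rounding with factors $\rho_1,\dots,\rho_n$ if and only if $\sum_i1/\rho_i\le1$.*

*(ii) Under Assumption A, for each $1\le k\le n$ there is a rounding of $S$ in which all factors are $O(\sqrt{ns})$ and $k$ of them are $O(\rho)$, where*
$$\rho=\sqrt{k(1+\ln s)}+k\sqrt{s/n}.$$

*Proof.* Part (i) combines Remark 1 with Theorem 3(ii) for $s=n$. For (ii), the left side of (12) is subadditive in $y$. It is at most $1$ on the constant vector with entries $1/\sqrt{ns}$, and also on the vector with $k$ entries $1/\rho$ and the rest zero. Apply Theorem 3(i) to $\kappa/2$ times their sum. □

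For example, let $s=k=\sqrt n$ be an integer. The bound of [16] gives the factor $n^{3/4}$ on every axis. Corollary 2(ii) keeps this order and reduces $\sqrt n$ of the factors to $O(n^{1/4}\sqrt{1+\ln n})$.

### 4.1. Necessary Conditions

**Proof of Theorem 3(ii).** Given (1), put $A=LY$ and $C=L^{-1}$, so that $CA=Y$.

The first bound follows from the usual proof of the little Grothendieck theorem. Take $S=[-1,1]^n$. The rows $a^i$ of $A$ have norm at most one, and $CS\subset B$ by symmetry. For a standard Gaussian vector $g$, define $X\in S$ by $X_i=|a^i|\,\mathrm{sign}\langle a^i,g\rangle$. Then $\mathbb E[Xg^T]=\sqrt{2/\pi}\,A$. Bessel's inequality gives, in the Frobenius norm,
$$\frac2\pi\|y\|_2^2=\big\|\mathbb E[CXg^T]\big\|_F^2\le\mathbb E|CX|^2\le1.$$

For the second bound, let $S$ be a product of $J=\lceil n/\lfloor s\rfloor\rceil$ simplices $S_j$, each of dimension at most $\lfloor s\rfloor$. Let $A_j$, $C_j$ and $c^j$ be the corresponding blocks of rows of $A$, columns of $C$ and entries of $c$. Let the smallest ball containing $C_jS_j$ have center $o^j$ and radius $R_j$.

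Fix $j$, and let $x^i$ and $f_i$ be the vertices and barycentric coordinates of $S_j$. Then $\sum_ix^i\nabla f_i^T=I$ and $\sum_i\nabla f_i=0$. Also $|A_j^T\nabla f_i|\le f_i(c^j)$, since $c^j+A_jB\subset S_j$. Hence
$$\mathrm{trace}(C_jA_j)=\sum_i\langle C_jx^i-o^j,A_j^T\nabla f_i\rangle\le R_j.$$

The center $o^j$ is the mean of a random point of $C_jS_j$ at distance $R_j$ from it. The sum of independent such points lies in $CS\subset Cc+B$, so its total variance $\sum_jR_j^2$ is at most one. Thus $\|y\|_1=\mathrm{trace}(CA)\le\sum_jR_j\le\sqrt J$. Finally, $J\le2n/\lfloor s\rfloor\le4n/s$. □

### 4.2. Construction of the Rounding

We treat the large, intermediate and small entries of $y$ separately. Call a pair of linear maps $A:\mathbb R^k\to\mathbb R^n$ and $C:\mathbb R^n\to\mathbb R^k$ *admissible* if $S$ contains a translate of $AB^k$ and $CS$ lies in a translate of $B^k$.

**Lemma 2.** *Let $(A_j,C_j)$, $j=1,2,3$, be admissible, and let $y_1\ge\dots\ge y_n>0$ satisfy $6\sqrt3\,y_i\le\max_j\sigma_i(C_jA_j)$ for all $i$. Then $S$ has a rounding with profile $y$.*

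*Proof.* Put $A=\frac13[A_1\ A_2\ A_3]$. By convexity, $c+AB\subset S$ for some $c\in S$. Let $C$ be obtained by stacking the $C_j$ and dividing by $2\sqrt3$, so that $C(S-c)\subset B$. Each $C_jA_j/(6\sqrt3)$ is a submatrix of $CA$, whence $\sigma_i(CA)\ge y_i$ for $i\le n$.

Replacing $A$ by $(AA^T)^{1/2}$ and $C$ by $(C^TC)^{1/2}$ changes neither the inclusions nor these singular values, and makes both matrices square and invertible. Take a singular value decomposition $CA=U\Sigma V^T$ and put $L=C^{-1}U$. Then $S-c\subset LB$ and $LYB\subset L\Sigma B=AB\subset S-c$. □

For a bounded set $P\subset\mathbb R^n$ containing the origin, put $\mathrm{rad}(P)=\sup_{x\in P}|x|$ and $\gamma(P)=\mathbb E\sup_{x\in P}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use three classical results.

**(J)** *John's theorem* [10]. After an invertible affine transformation, $S\subset B$, and there is a random unit vector $V\in S$ with $\mathbb EV=0$ and $\mathbb E[VV^T]=I/n$.

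**(D)** *The Dvoretzky–Milman theorem* [15, Section 11.3]. There is $\kappa_1\in(0,1)$ with the following property. If $S$ is a convex body with $0\in S\subset B$ and $1\le k\le\kappa_1\gamma(S)^2$, then some linear map $C:\mathbb R^n\to\mathbb R^k$ satisfies $\frac13B^k\subset CS\subset B^k$.

**(C)** *Chevet's inequality* [15, Section 8.7], in its orthogonal form. For a uniformly random orthogonal matrix $U$ and any $d\in\mathbb R^n$,
$$\mathbb E\sup_{x\in P}|\mathrm{Diag}(d)U^Tx|\le\frac{\kappa_2}{\sqrt n}\big(\|d\|_\infty\,\gamma(P)+\|d\|_2\,\mathrm{rad}(P)\big).$$

The orthogonal form follows from the Gaussian one by Jensen's inequality. Indeed, the polar factors of a Gaussian matrix are independent, and the positive factor has mean $\delta_nI$ with $\delta_n$ of order $\sqrt n$. The use of (C) to factor operators goes back to Benyamini and Gordon [3].

**Proof of Theorem 3(i).** We may assume that $y$ is nonincreasing and that $S$ is positioned as in (J). Scale $y$ so that the left side of (12) equals $\frac12$. By Lemma 2, it suffices to find three admissible pairs for which $\max_j\sigma_i(C_jA_j)$ is at least a positive absolute constant times $y_i$, for every $i$. Put
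$$h=\lfloor1+\ln s\rfloor\le n,\qquad\beta=2\sqrt h,\qquad\eta=\sqrt{s/n},\qquad\tilde y_i=\min\{y_i,y_h\}.$$
Both the indicator vector of $\{1,\dots,h\}$ and the vector $\sqrt h\,\tilde y/\|\tilde y\|_2$ are feasible in the definition of $\|y\|_{[1+\ln s]}$. Therefore
$$\sum_{i\le h}y_i\le\tfrac12,\qquad\beta\|\tilde y\|_2\le1,\qquad\eta\|\tilde y\|_1\le1.\tag{13}$$

We will twice use a truncation familiar from the level-one inequality for Boolean functions [14, Chapter 5]. Let $X$ be a random point of $S$, let $\psi$ be an integrable random variable, and let $f\in\mathcal F$. By (3),
$$|\mathbb E[\psi f(X)]|\le\beta f(\mathbb EX)+(s+1)f(x^*)\,\mathbb E(|\psi|-\beta)_+.\tag{14}$$
If $\Pr(|\psi|>\tau)\le2e^{-\tau^2/2}$ for all $\tau>0$, then
$$\mathbb E(|\psi|-\beta)_+\le\frac2\beta e^{-\beta^2/2}\le e^{-2h}\le\frac1{s+1}.\tag{15}$$

*The first pair.* Apply Theorem 1 to the profile $(y_1,\dots,y_h,\delta,\dots,\delta)$, whose $\ell_1$ norm is at most one for small $\delta>0$. This gives an admissible pair with $\sigma_i(C_1A_1)\ge y_i$ for $i\le h$.

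*The second pair.* Put $k=\lfloor\kappa_1\gamma(S)^2\rfloor$. Since $\gamma(S)\le\sqrt n$, we have $k<n$. If $k=0$, take the zero maps. Otherwise take $C_2$ from (D), and let $\theta$ be uniform on $\{-1,1\}^k$. By (13) we can choose points $X=X(\theta)\in S$ with
$$C_2X=\tfrac\beta3(\theta_1\tilde y_1,\dots,\theta_k\tilde y_k).$$
Put $A_2=\mathbb E[X\theta^T]/(2\beta)$ and $z=(\mathbb EX+x^*)/2$.

For $\xi\in B^k$, the variable $\psi=\langle\xi,\theta\rangle$ has mean zero, and it satisfies (15) by Hoeffding's inequality. So (14) gives
$$|\langle\nabla f,A_2\xi\rangle|=\frac{|\mathbb E[\psi f(X)]|}{2\beta}\le f(z)\qquad\text{for all }f\in\mathcal F.$$
Hence $z+A_2B^k\subset S$. The pair is admissible, and $C_2A_2=\frac16\mathrm{Diag}(\tilde y_1,\dots,\tilde y_k)$.

*The third pair.* Following [4], we center the inner ellipsoid between the center of the covering ball and $x^*$. Let $z=x^*/2\in\mathbf{int}S$, and put
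$$Q=\{\nabla f:f\in\mathcal F,\ f(z)=1\}.$$
Then $z+AB\subset S$ if and only if $\sup_{v\in Q}|A^Tv|\le1$.

For $f$ as in the definition of $Q$ we have $f(0)+f(x^*)=2$. By (J) and (3),
$$|\nabla f|^2/n=\mathrm{Var}f(V)\le(s+1)f(x^*)f(0)\le2s,$$
so $\mathrm{rad}(Q)\le\sqrt{2ns}$. Also, by (J) and (14),
$$\langle g,\nabla f\rangle=n\,\mathbb E_V[\langle g,V\rangle f(V)]\le2n\big(\beta+(s+1)\,\mathbb E_V(|\langle g,V\rangle|-\beta)_+\big).$$
The right side does not depend on $f$. For fixed $V$ the variable $\langle g,V\rangle$ is standard Gaussian, so (15) gives $\gamma(Q)\le2n(\beta+1)\le3n\beta$.

Now define
$$u_i=\min\{\tilde y_i,\tilde y_{k+1}\},\qquad d_i=\min\{1/\beta,\sqrt{u_i/\eta}\},\qquad d'_i=\frac{u_i}{d_i}=\max\{\beta u_i,\sqrt{\eta u_i}\}.$$
From (13) and the monotonicity of $\tilde y$,
$$\|d\|_\infty\le\frac1\beta,\qquad\|d\|_2\le\frac1\eta,\qquad\|d'\|_2\le\sqrt2,\qquad\|d'\|_\infty\le\frac1{\sqrt{k+1}}\le\frac1{\sqrt{\kappa_1}\,\gamma(S)}.$$
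Let $A=U\,\mathrm{Diag}(d)/\sqrt n$ and $C=\sqrt n\,\mathrm{Diag}(d')U^T$, with $U$ a random orthogonal matrix. By (C),
$$\mathbb E\sup_{v\in Q}|A^Tv|\le\kappa_2(3+\sqrt2),\qquad\mathbb E\sup_{x\in S}|Cx|\le\kappa_2(\kappa_1^{-1/2}+\sqrt2).$$
Let $\kappa_3$ be the sum of these two bounds. For some $U$, both suprema are at most $\kappa_3$. Then $(A_3,C_3)=(A/\kappa_3,C/\kappa_3)$ is admissible, and $C_3A_3=\kappa_3^{-2}\mathrm{Diag}(u)$.

The first pair supplies the required bound for $i\le h$. Since $\tilde y_i=y_i$ for $i>h$, the second supplies it for $h<i\le k$, and the third for $i>\max\{h,k\}$. □

*Remark 3.* Two questions are left open. We do not know whether $\|y\|_{[1+\ln s]}$ can be replaced by $\|y\|_2$ in (12). Also, the proof of Theorem 1 does not provide an efficient algorithm. For the constant profile and polyhedral $S$, a rounding can be computed by convex optimization [16], and it would be useful to have such a method for every profile with $\|y\|_{[s]}\le1$.
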